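# The Regret of Stochastic Water-Filling under a Total Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic water-filling, a transmitter repeatedly divides a power budget among $N$ channels with unknown gain distributions, and observes only the channels it powers. Gai and Krishnamachari showed that regret logarithmic in the time $n$ is achievable even when the channels are dependent. For dependent channels and general rates, the best known worst-case bounds are of order $NL\ln n/\Delta$, where $L$ channels can be active together and $\Delta$ is the optimality gap. This order is tight for arbitrary sets of allocations. We show that it is not tight under a total power constraint. If the power levels are integers at most $P$ and $\ell=\min\{N,2P\}$, the optimal worst-case coefficient of $\ln n$ lies between $\Omega((N+\ell^2)/\Delta)$ and $O((N+\ell^2\ln^3\ell)/\Delta)$. The upper bound allows any bounded rate functions and any dependence across channels. The lower bound holds for Shannon rates. We also show that the usual index policies miss the optimum by a polynomial factor. Our policy explores through random exchanges of power that preserve the budget exactly and do not lower the estimated rate.

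## I. Introduction

A transmitter with many parallel channels and limited power must decide which channels to use, and at what levels. When the gain distributions are unknown, this decision also determines what it learns. Gai and Krishnamachari [1] modeled the problem as a bandit whose arms are the discrete power allocations. For their policy CWF1 they state a regret bound whose coefficient of $\ln n$ is proportional to $NL^3\Delta_{\max}/\Delta^2$. Later work on combinatorial semi-bandits brought such coefficients down to $NL/\Delta$ and showed that this cannot be improved for general action sets [2].

The factor $L$ comes from dependence. If $L$ channels fade together and are always observed together, their estimation errors add coherently. The hard instance of [2] forces this by allowing only a few disjoint groups of arms as actions.

Water-filling has more structure. Its typical constraint is a single inequality on total power, and observing a channel at one level reveals its rate at every level. The transmitter can therefore try to observe correlated channels in different slots. The difficulty is that a rearranged allocation must still fit the budget and be nearly optimal. Leaving even one unit of power unused can cost much more than $\Delta$.

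We show that suitable rearrangements always exist. Let the levels be integers at most $P$, and put $\ell=\min\{N,2P\}$.

- A policy that we call *exchange water-filling* (XWF) has regret coefficient $O((N+\ell^2\ln^3\ell)/\Delta)$ (Theorem 1).
- Every consistent policy has coefficient $\Omega((N+\ell^2)/\Delta)$ on some instance with Shannon rates (Theorem 2).
- For $N\ge4P$, CWF1 can have coefficient $\Omega(NP^2/\Delta)$. Any constant choice of its exploration parameter still gives $\Omega(NP/\Delta)$ (Theorem 3).

Thus the price of dependence is an additive term controlled by the power resolution. Once $N\ge P^2\ln^3(2P)$, the optimal coefficient is $\Theta(N/\Delta)$, as in an ordinary $N$-armed bandit, however many channels are active.

## II. Related Work

Kveton et al. [2] proved the $O(NL\ln n/\Delta)$ bound for CombUCB1 with $N$ base arms, together with a matching lower bound for a path problem. Chen et al. [3] extended the analysis to rewards that depend on whole distributions. Zuo and Joe-Wong [4] studied budget allocation with one base arm per resource and level.

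The factor $L$ can be removed for matroids and polymatroids [5], but a power constraint with general levels and rates is a knapsack constraint. The factor can also be reduced for independent arms [6], [7], and knapsack-like sets are treated in that setting in [8]. Covariance-adaptive bounds [9], [10] interpolate between independent and dependent arms. Those bounds are still at least of order $NP/\Delta$ on the system of Section V-A when it has $\Theta(N)$ light channels sharing one Bernoulli gain. Negatively correlated rounding is used in [11] for matroids and in [12] for sets of fixed cardinality. We know of no earlier bound additive in $N$ and $P^2$ for dependent arms under a knapsack constraint.

Our exchange argument draws on offline optimization. Lemma 2 is the standard proximity argument for integer programs [13]. Exchanging items of low profit per unit weight for better items of exactly the same total weight is an idea of [14], [15]. It led to the $\widetilde O(N+P^2)$-time knapsack algorithms of Bringmann [16] and Jin [17], and we also borrow the repeated removal of item classes from [16]. Those works need one exchange, to constrain an optimal solution. We need a distribution of exchanges with controlled first and second moments, and each channel has several possible levels. Lemma 3 adapts the Erdős–Graham argument for the Frobenius problem [18].

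The statistical tools are standard: optimal design [19], used for semi-bandits in [20], guessing followed by verification [21], medians of means [22], and change of measure [23], [24]. The use of perfectly correlated arms in the lower bound follows [2].

## III. Problem Formulation

There are $N\ge2$ channels. The vectors $X(n)\in[0,1]^N$ of gain-to-noise ratios are i.i.d. over time, with an arbitrary unknown joint law.

Power is measured in integer units, and the budget is $K$. Channel $i$ has a nonempty set $\mathcal B_i\subseteq\{1,\dots,P\}$ of levels, each at most $K$. So $P$ bounds the largest level, and on a full grid it is the number of positive levels. The feasible allocations are
$$\mathcal F=\Big\{a:\ a_i\in\mathcal B_i\cup\{0\},\ \sum_i a_i\le K\Big\}.$$
Let $\mathcal A_a=\{i:a_i>0\}$ and $L=\max_{a\in\mathcal F}|\mathcal A_a|$. Playing $a$ reveals $X_i$ for $i\in\mathcal A_a$ and earns $\sum_i f_i(a_i,X_i)$. The rate functions $f_i$ are known and measurable, take values in $[0,1]$, and satisfy $f_i(0,\cdot)=0$. We assume nothing else about them.

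A *table* $v$ assigns a real number $v_i(d)$ to each channel and level, with $v_i(0)=0$. We write $v(a)=\sum_i v_i(a_i)$. The true table is $\mu_i(d)=\mathbb E f_i(d,X_i)$, and maximizing $\mu(a)$ is objective $\mathbf O_1$ of [1].

We assume that the maximizer $a^*$ is unique. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest values of the gap $\mu(a^*)-\mu(a)$ over $a\ne a^*$. The regret is
$$\mathfrak R(n)=\mathbb E\sum_{t=1}^n\big(\mu(a^*)-\mu(a(t))\big).$$
A policy is *consistent* if $\mathfrak R(n)=o(n^\alpha)$ for every $\alpha>0$ and every gain law with a unique optimum.

Throughout,
$$\ell=\min\{N,2P\},\qquad \Lambda=2+\log_2N,$$
and $O(\cdot)$ hides only absolute constants. A *neighbor* of $c\in\mathcal F$ is an allocation $a\in\mathcal F\setminus\{c\}$ that differs from $c$ in at most $\ell$ channels.

## IV. Online Learning under a Total Power Constraint

### A. Policy Design

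XWF guesses an allocation $c$, verifies that it beats all its neighbors, and then plays it for a long time. Only verification contributes to the coefficient of $\ln n$. It uses the following lemma, which is the main technical result and is proved in Section IV-B. Put
$$V=C_0\big(N+\ell\min\{N,P\Lambda^3\}\big),$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 1 (Exploration design).** Fix a table $v$, an allocation $c\in\mathcal F$ and $\gamma>0$. Let $\mathcal M$ be the set of neighbors $a$ of $c$ with $v(a)\ge v(c)-\gamma$. There is a random pair $(b,\xi)\in\mathcal F\times[0,\infty)^N$ such that:

1. always $v(b)\ge v(c)-\gamma$, and $\xi_i=0$ whenever $b_i=0$;
2. for every $a\in\mathcal M$, with $S_a=\{i:a_i\ne c_i\}$,
$$\mathbb E\xi_i=1\ \ (i\in S_a),\qquad \mathbb E\Big(\sum_{i\in S_a}\xi_i\Big)^2\le V.$$

Suppose we draw $(b,\xi)$ independently of the current gains and play $b$. For every $a\in\mathcal M$ we can then compute
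$$G_a=\sum_{i\in S_a}\xi_i\big(f_i(c_i,X_i)-f_i(a_i,X_i)\big).$$
Whatever the dependence among the channels,
$$\mathbb EG_a=\mu(c)-\mu(a),\qquad \mathbb EG_a^2\le V. \tag{1}$$

**Algorithm 1: Exchange Water-Filling (XWF).** In epoch $j=1,2,\dots$, do the following.

1. **Guess.** For $s=2,4,8,\dots$:
   - Observe each channel $s$ times afresh, powering one channel per slot. Let $v$ be the table of sample means of $f_i(d,X_i)$.
   - Let $c$ maximize $v$ over $\mathcal F$. Let $g$ be the minimum of $v(c)-v(a)$ over the neighbors $a$ of $c$.
   - Put $\varepsilon=\sqrt{\ln(2NP4^js^2)/(2s)}$. Leave the loop if $g\ge4\ell\varepsilon$.
2. **Verify.** Let $r_j$ be the least odd integer that is at least $8(2^j+\ell\ln(2NP))$. For each $\gamma\in\{2g,4g,8g,\dots\}$ with $\gamma\le2\ell$:
   - Play $r_j$ batches of $\lceil256V/\gamma^2\rceil$ slots. In each slot use an independent draw from Lemma 1 for $(v,c,\gamma)$.
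   - For each neighbor $a$ with $\gamma/2\le v(c)-v(a)<\gamma$, take the median of the batch averages of $G_a$. Reject $a$ if this median exceeds $\gamma/8$.
3. **Exploit.** If every neighbor was rejected, play $c$ for $2^{2^j}$ slots.

The policy does not need to know $n$, $\Delta$ or the covariances.

### B. Analysis of regret

Besides Hoeffding's inequality and Hall's marriage theorem, we use Kneser's theorem in the following form [25, Ch. 4]. If $R$ is a nonempty subset of a finite abelian group and $H$ is the stabilizer of the $m$-fold sumset $mR$, then
$$|mR|\ge m|R+H|-(m-1)|H|. \tag{2}$$

**Theorem 1.** For all $n\ge3$, the regret of XWF satisfies
$$\mathfrak R(n)=O\!\left(\frac{N+\ell^2\ln^3\ell}{\Delta}\,\ln n+\frac{N\ell^2\Delta_{\max}}{\Delta^2}\ln^2\frac{2NP\ell\ln n}{\Delta}\right).$$
In particular, $\limsup_n\mathfrak R(n)/\ln n=O((N+\ell^2\ln^3\ell)/\Delta)$.

*Proof.* We first prove two facts about integer sums. We then construct a design for a constant fraction of the channels, iterate it to obtain Lemma 1, and bound the regret.

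#### Step 1: Two facts about integer sums

**Lemma 2.** For distinct $a,c\in\mathcal F$ there are neighbors $a^1,\dots,a^r$ of $c$ such that, for every table $v$,
$$v(c)-v(a)=\sum_{t=1}^r\big(v(c)-v(a^t)\big).$$

*Proof.* List the nonzero differences $a_i-c_i$, and let $\sigma$ be their sum. Append $|\sigma|$ dummy terms equal to $-\operatorname{sign}\sigma$, so that the total is zero.

Order the terms by taking a positive term when the running sum is at most zero, and a negative term otherwise. All running sums lie in $\{-P+1,\dots,P\}$. By the pigeonhole principle, some nonempty block of at most $2P$ terms sums to zero. Remove it and repeat.

In each block, the non-dummy terms have a sum between $0$ and $\sigma$. Changing $c$ to $a$ on the channels of one block therefore gives a feasible allocation, which is a neighbor of $c$. The blocks partition the channels where $a$ and $c$ differ, and the identity follows. ∎

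**Lemma 3.** Let $w,m$ be positive integers, and let $D$ be a set of integers in $[w,2w)$ with $m|D|\ge4w$. Let $Y,Z$ be collections of items with integer sizes in $[w,2w)$, where $|Y|\ge2|Z|+3m$. Then there are $Y'\subseteq Y$ and $Z'\subseteq Z$ such that $|Z\setminus Z'|\le m$ and $\operatorname{size}(Y')-\operatorname{size}(Z')$ is a sum of at most $4m$ elements of $D$, with repetition allowed.

*Proof.* Let $e=\gcd D$ and fix $d_0\in D$. The residues of $D$ modulo $d_0$ are distinct. They form a set $R$ that contains $0$ and generates $\Gamma=e\mathbb Z/d_0\mathbb Z$. Hence $|D|\le|\Gamma|<2w/e$, which gives $e\le m$.

We claim that $mR=\Gamma$. Otherwise its stabilizer $H$ is a proper subgroup, so $|R+H|\ge2|H|$. Then (2) gives $|mR|\ge m|R|/2\ge2w>|\Gamma|$, which is impossible.

Among any $e$ integers, some nonempty subset has a sum divisible by $e$. So each of $Y$ and $Z$ splits into groups of at most $e$ items, each with total size divisible by $e$, and fewer than $e$ leftover items. Let $Z'$ be the union of the groups of $Z$. The groups of $Y$ have total size at least
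$$(|Y|-m)w\ge\operatorname{size}(Z')+2wm.$$
Add them to $Y'$ one at a time until $t=\operatorname{size}(Y')-\operatorname{size}(Z')$ is at least $2wm$. Then $t<4wm$ and $e$ divides $t$.

By the claim, $t$ is congruent modulo $d_0$ to a sum of $m$ elements of $D$. That sum is below $2wm\le t$, so copies of $d_0$ complete it to $t$. The number of terms is at most $t/w<4m$. ∎

#### Step 2: Exploring a constant fraction of the channels

Fix $v,c,\gamma,\mathcal M$ as in Lemma 1. Let $U_0$ be the set of channels powered by some member of $\mathcal M$ but not by $c$. Each $a\in\mathcal M$ powers at most $\ell$ channels of $U_0$.

Consider a nonempty $U\subseteq U_0$, and put $u=|U|$. For a distribution $\pi$ on $\mathcal M$, write $\pi_i=\Pr_{a\sim\pi}(a_i>0)$. Choose $\pi$ to maximize $\sum_{i\in U}\ln\pi_i$. Differentiating toward the point mass at $a$ gives
$$\sum_{i\in\mathcal A_a\cap U}\frac1{\pi_i}\le u\qquad(a\in\mathcal M). \tag{3}$$
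In particular, $\pi_i\ge1/u$.

The *plain design* on $U$ draws $b\sim\pi$ and sets $\xi_i=\mathbf 1\{b_i>0\}/\pi_i$. By Cauchy–Schwarz and (3), it satisfies
$$\mathbb E\Big(\sum_{i\in\mathcal A_a\cap U}\xi_i\Big)^2\le\ell u\qquad(a\in\mathcal M). \tag{4}$$
The next lemma replaces this product by a sum. Put $\kappa=40000$.

**Lemma 4.** Suppose $u\ge14\kappa P\Lambda^3$. There are a set $U'\subseteq U$ with $|U'|\ge u/3072$ and a random pair $(b,\xi)$ with property 1 of Lemma 1, such that $\mathbb E\xi_i=1$ for $i\in U'$ and
$$\mathbb E\Big(\sum_{i\in S}\xi_i\Big)^2=O\big(u+|S|P\Lambda^2\big)$$
whenever $S=\mathcal A_a\cap U'$ with $a\in\mathcal M$.

*Proof.* Put $\theta=u/(14\kappa P\Lambda^2)$. Then $\theta\ge\Lambda\ge3$ and $P\le N$.

**(a) Entries and classes.** An *entry* of $a$ is a pair $(a,i)$ with $\pi(a)>0$ and $i\in\mathcal A_a\cap U$. Its *size* is $a_i$, its *yield* is $v_i(a_i)/a_i$, and its *mass* is $\pi(a)/\pi_i$. The entries on each channel have total mass $1$, so the total mass is $u$.

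Give $(a,i)$ a label $(p,w,k)$ of integer powers of two, determined as follows:

- $p\le\pi_i<2p$;
- $w\le a_i<2w$;
- the number of entries of $a$ with these values of $p$ and $w$ lies in $[k,2k)$.

Write $p_i$ for the value of $p$ at channel $i$. Entries with the same label form a *class*. If a set of entries within one class has mass $x$, then for $a\sim\pi$,
$$px\le\mathbb E[\text{number of entries of $a$ in the set}]\le2px. \tag{5}$$

Keep a class if its mass $M$ satisfies
$$M\ge\kappa(\theta w+\theta k+P), \tag{6}$$
and discard it otherwise. Each coordinate of the label takes at most $\Lambda$ values. The values of $w$ sum to at most $2P$, and those of $k$ to at most $4P$. The discarded mass is thus at most $7\kappa\theta P\Lambda^2=u/2$.

**(b) Cells.** In a kept class, call a size *popular* if the entries of that size have mass at least $\theta k$.

- If popular sizes carry at least $M/2$, form one *pure cell* from the entries of each popular size.
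- Otherwise, form one *mixed cell* from all entries of unpopular sizes.

Every cell has mass at least $\theta k\ge3$. A mixed cell has at most $w$ sizes, so $\kappa\theta w/2\le M/2\le w\theta k$. Hence $k\ge\kappa/2$ in a mixed cell.

Sort each cell $Q$ by decreasing yield. Its *upper part* is the shortest initial segment carrying at least a third of its mass, and the rest is its *lower part*. Entries have mass at most $1$, so each part carries between one third and two thirds of the cell's mass. Let $h_Q$ be the mass of the upper part.

**(c) Random proposals.** Draw $a\sim\pi$, and let $y_Q$ be the number of its entries in the lower part of $Q$. Set
$$z_Q=\begin{cases}y_Q,&Q\text{ pure},\\ \lfloor y_Q/3\rfloor\,\mathbf 1\{y_Q\ge k/24\},&Q\text{ mixed}.\end{cases}$$
By (5) and the construction,
$$z_Q\le2k,\qquad \mathbb Ez_Q\le4ph_Q,\qquad h_Q\ge\theta k/3,\qquad \sum_Qy_Q\le\ell. \tag{7}$$

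From the upper part of each $Q$, draw $z_Q$ entries with replacement, with probabilities proportional to mass. Given $a$, all draws are independent. A drawn entry *proposes* its channel, at a level equal to its size.

Order the draws so that those from pure cells come first. A draw is *fresh* if its channel is neither powered by $a$ nor proposed earlier.

**(d) Exchanges.** We modify $a$ cell by cell. In a pure cell, each fresh draw replaces a different lower entry of $a$ in that cell. The old channel is switched off, and the proposed channel is switched on at the same level.

Now take a mixed cell with $z_Q>0$. Call a channel of $U$ *occupied* if it is powered by $a$, is proposed by any draw, or was used as a filler in an earlier cell. Fillers are defined below, and each cell will use at most $y_Q$ of them. So at most $3\ell\le6P$ channels are occupied.

Let $M_d$ be the mass of the upper entries of $Q$ that have size $d$ and lie on unoccupied channels. Then $M_d<\theta k$, and by (6),
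$$\sum_dM_d\ge M/6-6P\ge M/12>3333\,\theta w. \tag{8}$$
Put $m_0=\lfloor k/384\rfloor\ge k/768$ and $D_m=\{d:M_d\ge4m\}$. Some $m\in\{1,\dots,m_0\}$ satisfies $m|D_m|\ge4w$. Indeed, otherwise
$$\sum_dM_d\le4w+4\sum_{m=1}^{m_0}|D_m|+\theta k|D_{m_0}|\le4w+16w\Lambda+3072\,\theta w\le3092\,\theta w,$$
contrary to (8). Fix such an $m$.

Each channel carries mass at most $1$. For any $D'\subseteq D_m$, the unoccupied upper entries with sizes in $D'$ therefore involve at least $4m|D'|$ channels. By Hall's theorem, we can reserve $4m$ unoccupied channels for each $d\in D_m$, all distinct, each having an upper entry of size $d$ in $Q$.

Since $y_Q\ge k/24\ge8$, we have
$$z_Q\ge y_Q/4,\qquad m\le y_Q/16\le z_Q/4. \tag{9}$$
Apply Lemma 3 with $D=D_m$, with $Y$ the lower entries of $a$ in $Q$, and with $Z$ the fresh draws from $Q$. Its hypothesis holds because $2z_Q+3m\le y_Q$. Switch off $Y'$ and switch on $Z'$. Make up the difference in power exactly by switching on at most $4m\le y_Q$ reserved channels at their reserved sizes. These are the *fillers*.

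Let $a'$ be the allocation obtained after all cells are processed. No channel was changed twice. Within each cell, the power switched on equals the power switched off, and every yield switched on is at least every yield switched off. Hence
$$a'\in\mathcal F,\qquad v(a')\ge v(a)\ge v(c)-\gamma.$$
Let $b$ be $a$ or $a'$ according to an independent fair coin.

**(e) First moments.** Call a draw *successful* if its channel is powered by $a$ or by $a'$.

Every draw from a pure cell is successful. Either $a$ powers its channel, or the first proposal of that channel was a fresh draw from a pure cell. By (5), a kept class with pure cells has at least $pM/6$ successful draws in expectation.

In a mixed cell, given $a$ and the earlier draws, a draw fails to be fresh with probability at most $2\ell/h_Q\le24P/M\le1/4$. At most $m\le z_Q/4$ fresh draws are left out of $Z'$. Given $a$, the expected number of successes is therefore at least
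$$z_Q/2\ge(y_Q/8)\,\mathbf 1\{y_Q\ge k/24\}.$$
By (5), $\mathbb Ey_Q\ge pM/6$. An allocation with any entry in the class has at least $k$ of them, so (5) also gives $\Pr(y_Q>0)\le2pM/k$. Consequently,
$$\mathbb E\big[y_Q\mathbf 1\{y_Q\ge k/24\}\big]\ge\frac{pM}6-\frac k{24}\cdot\frac{2pM}k=\frac{pM}{12}.$$
Thus every kept class has at least $pM/96$ successful draws in expectation.

Let $W_i$ be the number of draws proposing $i$, and put $q_i=\mathbb E[W_i\mathbf 1\{b_i>0\}]$. The kept classes have total mass at least $u/2$. Allowing for the coin,
$$\sum_{i\in U}q_i/p_i\ge u/384. \tag{10}$$
Let $x_{iQ}$ be the mass of the upper entries of $Q$ on channel $i$, so that $\sum_Qx_{iQ}\le1$. By (7),
$$q_i\le\mathbb EW_i=\sum_Qx_{iQ}\,\mathbb Ez_Q/h_Q\le4p_i. \tag{11}$$
Define $U'=\{i\in U:q_i\ge p_i/768\}$. By (10) and (11), $4|U'|+u/768\ge u/384$, so $|U'|\ge u/3072$. Set $\xi_i=W_i\mathbf 1\{b_i>0\}/q_i$ on $U'$, and $\xi_i=0$ elsewhere. Then $\mathbb E\xi_i=1$ on $U'$.

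**(f) Second moments.** Let $S$ be as in the statement, and put $W=\sum_{i\in S}W_i/p_i$. Then $\sum_{i\in S}\xi_i\le768W$, and (3) gives $\sum_{i\in S}1/p_i\le2u$.

Given the sampled allocation $a$, the variable $W$ is a sum of independent contributions, one per draw. Bounding each variance by a second moment and using (11),
$$\mathbb E\operatorname{Var}(W\mid a)\le\sum_{i\in S}\mathbb EW_i/p_i^2\le8u.$$
By (7), $\mathbb Ez_Q^2/(ph_Q)^2\le8k/(ph_Q)\le24/(\theta p)$. Cauchy–Schwarz with weights $x_{iQ}$ now gives
$$\mathbb E\big(\mathbb E[W\mid a]\big)^2=\mathbb E\Big(\sum_{i\in S}\sum_Q\frac{x_{iQ}z_Q}{p_ih_Q}\Big)^2\le|S|\sum_{i\in S}\frac{24}{\theta p_i}\le\frac{48|S|u}{\theta}.$$
Since $u/\theta=14\kappa P\Lambda^2$, adding the two bounds proves the lemma. ∎

#### Step 3: Proof of Lemma 1

Start from $U_0$. While $u_t=|U_t|$ is at least $14\kappa P\Lambda^3$, apply Lemma 4 to $U_t$ and put $U_{t+1}=U_t\setminus U_t'$. The sizes decrease geometrically. So the process stops after $T=O(\Lambda)$ steps, and $\sum_{t<T}\sqrt{u_t}=O(\sqrt N)$.

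Choose one of the following designs at random.

- With probability $1/4$, play $c$, with weight $1$ on each channel of $\mathcal A_c$.
- With probability $1/4$, use the plain design on $U_T$, if that set is nonempty.
- For each $t<T$, use the design for $U_t'$ with probability
$$\frac14\Big(\frac1T+\frac{\sqrt{u_t}}{\sum_{t'<T}\sqrt{u_{t'}}}\Big).$$

Divide the weights of the chosen design by its selection probability, and set the weights outside its channel set to zero. With any remaining probability, play $c$ with $\xi=0$.

Property 1 holds for each design. The sets $\mathcal A_c,U_T,U_0',\dots,U_{T-1}'$ are disjoint and cover every $S_a$, so $\mathbb E\xi_i=1$ on $S_a$. By (4) and Lemma 4, the second moment in property 2 is at most
$$4\ell^2+4\ell u_T+O\Big(\Big(\sum_{t<T}\sqrt{u_t}\Big)^2+TP\Lambda^2\sum_{t<T}|S_a\cap U_t'|\Big).$$
Both $\ell$ and $u_T$ are $O(\min\{N,P\Lambda^3\})$. The last term is $O(N+\ell P\Lambda^3)$, and it is present only if $N\ge P\Lambda^3$. The total is therefore at most $V$ when $C_0$ is large enough. This proves Lemma 1.

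We record that
$$\ell^2\le V=O(N\ell),\qquad V=O(N+\ell^2\ln^3\ell). \tag{12}$$
The last bound is immediate if $\ell=N$. If $\ell=2P$ and $N\le\ell^4$, then $\Lambda=O(\ln\ell)$. If $\ell=2P$ and $N>\ell^4$, then $\ell^2\Lambda^3\le\sqrt N\Lambda^3=O(N)$.

#### Step 4: The regret bound

Put $\lambda=\ln(2NP\ell/\Delta)$. Since $a^*$ has a neighbor, $\Delta\le\ell$, and so $\lambda\ge\ln(2NP)>1$. Fix an epoch $j$.

*Guessing.* Call the table computed from $s$ samples *accurate* if all its values are within $\varepsilon$ of those of $\mu$. By Hoeffding's inequality, it is inaccurate with probability at most $4^{-j}s^{-2}$.

An accurate table estimates the difference between neighboring allocations to within $2\ell\varepsilon$. If the loop stops with an accurate table, then $2\ell\varepsilon\le g/2$, and hence
$$\tfrac12\big(v(c)-v(a)\big)\le\mu(c)-\mu(a)\le\tfrac32\big(v(c)-v(a)\big) \tag{13}$$
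for every neighbor $a$ of $c$. By Lemma 2, (13) extends to all $a\in\mathcal F$. In particular, $c=a^*$ and $\Delta\le3g/2$.

Conversely, suppose that the table is accurate and $6\ell\varepsilon\le\Delta$. Then $v(a^*)-v(a)\ge4\ell\varepsilon$ for every neighbor $a$ of $a^*$. By Lemma 2, $c=a^*$ and the loop stops.

The inequality $6\ell\varepsilon\le\Delta$ holds for all $s$ beyond a threshold that is $O(\ell^2(j+\lambda)/\Delta^2)$. Beyond it, the loop continues from $s$ to $2s$ with probability at most $s^{-2}$. The expected regret from guessing is therefore $O(E_j)$, where
$$E_j=N\ell^2\Delta_{\max}(j+\lambda)/\Delta^2.$$

*Verification.* By (12), scale $\gamma$ takes $O(r_jV/\gamma^2)$ slots. If the final table is accurate, Lemma 1 and (13) bound the gap in each of these slots by $3\gamma/2$. Summing over $\gamma$ gives regret
$$O(r_jV/g)=O(r_jV/\Delta)=O(2^jV/\Delta+E_j).$$

If the loop stops at $s$ with an inaccurate table, the stopping rule still ensures $g^2\ge\ell^2/s$. Verification then takes $O(r_jVs/\ell^2)$ slots. This case contributes expected regret
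$$O\Big(\Delta_{\max}\sum_s4^{-j}s^{-2}\,r_jVs/\ell^2\Big)=O(N\lambda\Delta_{\max})=O(E_j),$$
where the sum runs over powers of two.

*Exploitation.* Condition on the guessing stage. Each neighbor is tested at exactly one scale $\gamma$. By (1) and Chebyshev's inequality, a batch average has error at least $\gamma/8$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-r_j/8}$. There are at most $(2NP)^\ell$ neighbors. So with probability at least $1-e^{-2^j}$, every median has error below its $\gamma/8$.

Suppose that this event occurs. If $c\ne a^*$, Lemma 2 supplies a neighbor better than $c$, and that neighbor is not rejected. The expected regret from exploitation is thus at most $2^{2^j}e^{-2^j}\Delta_{\max}\le E_j$.

On the same event, if the table is accurate, (13) shows that every neighbor is rejected. Each epoch therefore reaches exploitation with probability at least $1-\frac1{12}-e^{-2}>\frac34$.

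*Summation.* The epochs use independent samples, and epoch $j$ has expected regret $O(2^jV/\Delta+E_j)$. Let $J$ be the least positive integer with $2^{2^J}\ge n$, so that $2^J\le2\log_2n$. Epoch $J+r$ starts by time $n$ only if epochs $J,\dots,J+r-1$ all skip exploitation. This has probability at most $4^{-r}$. Hence
$$\mathfrak R(n)=O\Big(\frac{2^JV}{\Delta}+\frac{N\ell^2\Delta_{\max}}{\Delta^2}J(J+\lambda)\Big).$$
Together with (12), this proves Theorem 1. ∎

**Remark 1.** The feedback model of [1] matters here. An exchange may power a channel at a level different from those being compared, and $G_a$ can still be computed because the gain itself is observed.

**Remark 2.** When each $\mathcal B_i$ is a singleton, Theorem 1 is a bound for ordinary semi-bandits with dependent arms under a 0–1 knapsack constraint with integer weights at most $P$.

## V. Lower Bounds for Shannon Rates

### A. Instance Design

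Let $2\le k\le P$ and $0<\Delta\le1/(20k)$. Take $f_i(d,X)=\ln(1+dX/k)$ and $K=k(k-1)$. Put
$$x=\tfrac14\ln(2-1/k)>\tfrac1{10},\qquad y=\frac{kx+\Delta}{k-1}<\ln2.$$
The system has three kinds of channels.

- There are $k-1$ *heavy* channels. Each has $\mathcal B_i=\{k\}$ and a constant gain giving rate $y$.
- There are at least $k$ *light* channels. Each has $\mathcal B_i=\{k-1\}$ and mean rate $x$.
- Any remaining channels have $\mathcal B_i=\{k\}$ and gain $0$.

A feasible allocation powers at most $k$ channels, and it powers exactly $k$ only if they are all light. In that case its value is $kx=(k-1)y-\Delta$.

Every other allocation, apart from the one powering all heavy channels, has value at most $(k-2)y+x$. Moreover, $y-x=(x+\Delta)/(k-1)\ge\Delta$. So powering all heavy channels is uniquely optimal, and the minimum gap is exactly $\Delta$.

### B. Analysis of regret

We use the standard change-of-measure bound [23], [24].

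**Lemma 5.** Suppose that a set $I$ of channels shares one Bernoulli$(1/4)$ gain, independent of the other gains, and that $a^*$ powers no channel of $I$. Suppose that raising the Bernoulli parameter by $\delta\in(0,1/4]$ produces a unique optimum that does power a channel of $I$. Let $T_I(n)$ count the slots up to $n$ in which some channel of $I$ is powered. Then every consistent policy satisfies
$$\liminf_n\frac{\mathbb ET_I(n)}{\ln n}\ge\frac3{16\delta^2}.$$

*Proof.* Put $q=1/4+\delta$. The relative entropy between the two Bernoulli laws is at most $\delta^2/(q(1-q))\le16\delta^2/3$. The chain rule and the Bretagnolle–Huber inequality give
$$\Pr(T_I>n/2)+{\Pr}'(T_I\le n/2)\ge\tfrac12\exp\big(-\tfrac{16}3\delta^2\,\mathbb ET_I\big),$$
where the prime denotes the modified law. Each event forces linear regret under its respective law. By consistency, the left side is $o(n^{\alpha-1})$ for every $\alpha>0$. Taking logarithms proves the claim. ∎

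**Theorem 2.** Let $N\ge2$, $P\ge1$ and $0<\Delta\le1/(20\ell)$. There is an instance with $N$ channels, levels at most $P$, Shannon rates and minimum gap $\Delta$ on which every consistent policy satisfies
$$\liminf_n\frac{\mathfrak R(n)}{\ln n}\ge\frac{N+\ell^2}{640\,\Delta}.$$

*Proof.* First take $K=1$, $\mathcal B_i=\{1\}$ and $f_i(d,X)=\ln(1+dX)$. Channel 1 has constant rate $\frac14\ln2+\Delta$, and the others have independent Bernoulli$(1/4)$ gains. Apply Lemma 5 to each of the other channels with $\delta=2\Delta/\ln2\le3\Delta$. The regret coefficient is at least
$$\frac{N-1}{48\Delta}\ge\frac N{96\Delta}.$$

Next let $k=\min\{P,\lceil N/2\rceil\}$, so that $\ell/2\le k\le\ell$. If $k=1$, then $\ell=2$ and the first instance suffices. Otherwise take the system of Section V-A with exactly $k$ light channels, all sharing one Bernoulli$(1/4)$ gain.

Raising its parameter by $\delta=\Delta/(2kx)\le5\Delta/k$ adds $2\Delta$ to the value of the all-light allocation and makes it uniquely optimal. Under the original law, every slot that powers a light channel costs at least $\Delta$. By Lemma 5, the regret coefficient is at least
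$$\frac{k^2}{134\Delta}\ge\frac{\ell^2}{536\Delta}.$$
The larger of the two bounds is at least $(N+\ell^2)/(632\Delta)$. ∎

Finally we consider index policies. After observing each channel once, the *index policy with parameter $\beta>0$* plays at time $n$ an allocation maximizing
$$\sum_{i\in\mathcal A_a}\Big(\overline Y_{i,a_i}+\sqrt{\beta\ln n/m_i}\Big),$$
with ties broken by a fixed rule. Here $m_i$ counts the observations of channel $i$, and $\overline Y_{i,d}$ is the sample mean of $f_i(d,X_i)$. CWF1 uses $\beta=L+1$, and the confidence radius of CombUCB1 corresponds to $\beta=3/2$.

**Theorem 3.** Let $P\ge2$, $N\ge4P$ and $0<\Delta\le1/(20P)$. There is an instance with Shannon rates, $L=P$ and minimum gap $\Delta$ on which the index policy satisfies
$$\limsup_n\frac{\mathfrak R(n)}{\ln n}\ge\frac{\beta NP}{2\Delta}.$$

*Proof.* Take the system of Section V-A with $k=P$ and with $N-P+1$ light channels of constant gain. The run is deterministic, and all sample means are exact.

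We may assume that $\mathfrak R(n)/\ln n$ is bounded. Then $a^*$ is played infinitely often, and the bonuses of the heavy channels tend to zero.

Consider a time $n$ at which $a^*$ is played, and let $m$ be the $P$-th smallest count among the light channels. Comparing the index of $a^*$ with that of the $P$ least observed light channels gives
$$P\sqrt{\beta\ln n/m}\le\Delta+o(1).$$
So at least $N-2P+2\ge N/2$ light channels have each been observed at least $(1-o(1))\beta P^2\ln n/\Delta^2$ times. A slot that observes light channels observes at most $P$ of them and costs at least $\Delta$. The bound follows. ∎

**Remark 3.** Take $N=P^2$ with $P\ge4$. On the instance of Theorem 3, the coefficient of $\ln n/\Delta$ is $\Omega(N^2)$ for CWF1, $\Omega(N^{3/2})$ with the CombUCB1 radius, and $O(N\ln^3N)$ for XWF.

## VI. Conclusion

We have determined how far the logarithmic sum-rate regret of [1] can be improved under a total power constraint. The optimal worst-case coefficient of $\ln n$ is $(N+\min\{N,P\}^2)/\Delta$, up to constants and a factor $\ln^3\ell$ on the second term. The bounds match up to constants when $N\ge P^2\ln^3(2P)$. They also do so when $N=O(P)$, since $V=O(N\ell)$.

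We do not know whether the remaining logarithmic factor is needed. The result concerns the leading term in $n$: the constants are large, the lower-order term depends on $\Delta^{-2}$, and we make no claim that XWF is computationally efficient. An efficient version, and an extension to several simultaneous budgets, are left open.
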